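# Incentive-Compatible Learning with Two, Three, and Four Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when class probabilities can be learned from strategic agents. Each agent has a public data point and a private label, and wants that label to be predicted with high probability. The learner makes no payments, must output a member of a given hypothesis class, and must be accurate whenever the labels are generated by a member of that class. With two labels, every learnable class has a deterministic incentive-compatible learner. We show that with three labels this fails, but that every learnable class still has a randomized learner that is exactly incentive-compatible in expectation. The sample size we obtain is distribution-free, although very large. With four labels, even randomized learners fail on a class of three hypotheses. We deduce that for logistic regression with $k\ge4$ labels, at least $3(k-1)$ features, and unbounded weights, no incentive-compatible learner is both consistent and robust to small misspecification, uniformly over feature distributions.

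## 1 Introduction

Consider a clinic that publishes a model predicting from a patient's records which of several treatments suits her, and that trains the model on what its patients report. A patient may be able to make her own treatment more likely by naming a different one. If the usual fitting procedure can be gamed in this way, the clinic would like to know whether a better procedure exists or whether the family of models is itself at fault.

We work in the model of *Incentive Incompatibility of Logistic Regression* (Anonymous, 2020). Each agent reports one label, the principal selects a probabilistic classifier, and the agent's payoff is the probability that her point receives her true label. That paper gives a numerical example in which three-class maximum likelihood is manipulated, and it proposes conditions under which particular learners are not. We ask whether *some* accurate learner is incentive-compatible. The following table gives the answer when the output must lie in the hypothesis class and the labels are generated by a member of the class.

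| Does every learnable class have an incentive-compatible learner? | 2 labels | 3 labels | 4 or more labels |
|---|---|---|---|
| Deterministic learners | Yes | No | No |
| Randomized learners | Yes | Yes | No |
| Deterministic learners, convex classes only | Yes | Yes | No |

The first column follows from an argument in that paper. The other two columns are the contribution of this one.

We start with the four-label example. All agents share one data point, and their labels are drawn from one of the distributions

$$\tfrac1{32}(11,11,9,1),\qquad \tfrac1{32}(10,8,11,3),\qquad \tfrac1{32}(8,9,8,7).$$

Maximum likelihood identifies the right one with exponentially small error probability. The error of every incentive-compatible learner stays bounded away from zero, however many agents there are. The example can also be embedded in ordinary logistic regression, where it rules out every learner that is consistent and robust.

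The main result is that no such example exists with three labels. The reason is geometric. When a distribution on three labels changes, one coordinate moves against both of the others, so any two hypotheses can be compared by a vote on that coordinate. This lets the agents at one point safely narrow the class to a shortlist. The difficulty is that they also care which member of the shortlist is chosen later. We correct the shortlisted hypotheses with small lotteries so that the later choice gives them no reason to lie.

The three-label result is an existence theorem, and we make no claim of statistical or computational efficiency. We also do not decide whether three-class logistic regression has an incentive-compatible learner that is consistent and robust.

Previous work falls into three groups. The first studies strategic labels without payments.

1. For real-valued labels, Perote and Perote-Peña (2004), Dekel, Fischer, and Procaccia (2010), and Chen, Podimata, Procaccia, and Shah (2018) construct strategyproof regression rules. Huang, Pan, Mitzenmacher, Tambe, and Chen (2026) find optimal approximation ratios for linear regression, with and without randomization. In these papers each agent cares about a single predicted number.
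2. For discrete labels, Meir, Procaccia, and Rosenschein (2012) study approximation ratios for binary classification. Anonymous (2020) treats binary maximum likelihood, separable classifiers, and minimizers of the zero-one and absolute losses. Those two minimizers aim at the most likely label and do not estimate class probabilities.

The second group is social choice theory. Gibbard (1973), Satterthwaite (1975), Hylland (1980), and Dutta, Peters, and Sen (2007) show that on rich preference domains, strategyproof unanimous rules with three or more outcomes are dictatorships or random dictatorships. This suggests that learning fails when there are enough labels, but it does not locate the threshold. Our agents have only $k$ possible preferences, a restricted domain in the sense of Kalai and Muller (1977), and statistical accuracy replaces unanimity.

The last group studies other incentives, such as costly effort rewarded with payments (Cai, Daskalakis, and Papadimitriou, 2015) and manipulation of features (Zhang and Conitzer, 2021).

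## 2 Probabilistic Classifiers

### 2.1 Model

Let $\Delta_k$ be the set of distributions on $\{1,\dots,k\}$, and let $\|\cdot\|$ be the maximum norm. A hypothesis is a map $h:\mathcal X\to\Delta_k$, and $\mathcal H$ is a class of hypotheses. For measurability, we assume throughout that every member of $\mathcal H$ is the pointwise limit of a sequence from a fixed countable subclass.

Agent $i\in\{1,\dots,n\}$ has a public point $x_i$ and a private label $y_i$. A learner receives the points and the reported labels and outputs $\hat h\in\mathcal H$, possibly at random.

**Definition 1.** A learner is *incentive-compatible* if, for every dataset, no agent $i$ can increase $\mathbb E\,\hat h_{y_i}(x_i)$ by reporting a label other than $y_i$. The expectation is over the learner's randomness only.

Write $d_\mu(h,h')=\mathbb E_{x\sim\mu}\|h(x)-h'(x)\|$, and write $d_n$ when $\mu$ is the empirical distribution of $x_1,\dots,x_n$. The next definition is the usual one for probabilistic concepts (Kearns and Schapire, 1994).

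**Definition 2.** A class $\mathcal H$ is *learnable* if for every $\varepsilon>0$ there are a learner and an $n_0$ such that

$$\mathbb E\,d_\mu(\hat h,h^\star)\le\varepsilon$$

for all $n\ge n_0$, all $\mu$, and all $h^\star\in\mathcal H$, when the pairs $(x_i,y_i)$ are independent with $x_i\sim\mu$ and $y_i\sim h^\star(x_i)$. It is *truthfully learnable* if the learners can be taken to be incentive-compatible.

**Theorem 1.**

1. *If $k=2$, every learnable class is truthfully learnable by deterministic learners.*
2. *If $k=3$, every learnable class is truthfully learnable. Deterministic learners suffice for convex classes, but they do not suffice for a certain class of twelve hypotheses.*
3. *If $k\ge4$, there is a class of three hypotheses such that neither the class nor its convex hull is truthfully learnable, although both are learnable.*

Part 1 is Proposition 1. The negative statements are Propositions 2 and 3, and the positive statement for three labels is Theorem 3.

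### 2.2 Covering Numbers

An $r$-net for $d_\mu$ is a subset of $\mathcal H$ that comes within distance $r$ of every member of $\mathcal H$. Let $N(r)$ be the supremum over $\mu$ of the size of the smallest $r$-net. The following facts are standard, and the first uses the counting argument of Benedek and Itai (1991).

**Lemma 1.** *If $\mathcal H$ is learnable, then $N(r)<\infty$ for all $r>0$. If $N(r)<\infty$ for all $r>0$, then $\mathbb E\sup_{h,h'}|d_n(h,h')-d_\mu(h,h')|\to0$ uniformly in $\mu$.*

*Proof.* Take a learner with expected error at most $r/4$ at some sample size $n$. It comes within $r/2$ of the true hypothesis with probability at least $1/2$. For hypotheses at pairwise distance greater than $r$, these success events are disjoint. Given the points, there are only $k^n$ label vectors, so the success probabilities sum to at most $k^n$. Such a set therefore has at most $2k^n$ members, and a maximal one is an $r$-net.

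For the second claim, the functions $x\mapsto\|h(x)-h'(x)\|$ take values in $[0,1]$ and have $L^1$ covers of radius $r$ and size $N(r/2)^2$. Pollard's inequality (Devroye, Györfi, and Lugosi, 1996, Theorem 29.1) bounds the probability that the supremum exceeds $\varepsilon$ by $8N(\varepsilon/16)^2e^{-n\varepsilon^2/128}$. □

For positive results, it is therefore enough to fix the points and make $\mathbb E\,d_n(\hat h,h^\star)$ small, uniformly over the points and $h^\star$.

### 2.3 Binary Classifiers

**Proposition 1.** *If $k=2$ and $N(r)<\infty$ for all $r>0$, then $\mathcal H$ is truthfully learnable by deterministic learners.*

*Proof.* Choose an $r$-net for $d_n$ of size at most $N(r)$, using only the points. Minimize $\sum_i(1-h_{y_i}(x_i))^2$ over the net.

The incentive argument is the exchange argument behind Proposition 3 of Anonymous (2020). Suppose that $h$ is chosen when agent $i$ reports $a$, and $h'$ when she reports the other label. Adding the two optimality inequalities gives $1-2h_a(x_i)\le1-2h'_a(x_i)$, so reporting $a$ is best for an agent with label $a$.

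The expected average loss of a fixed $h$ is a constant plus $\frac1n\sum_i\|h(x_i)-h^\star(x_i)\|^2$. Hoeffding's inequality over the net gives $\mathbb E\,d_n(\hat h,h^\star)^2\le r+O(\sqrt{\log(2N(r))/n})$. □

## 3 Incentive-incompatible Classes

Let $e_a$ be the $a$-th unit vector. A *transfer from $b$ to $a$* replaces $q$ by $q'=q+t(e_a-e_b)$, where $t\ge0$. We call a vector-valued map $f$ *monotone* if every such transfer within its domain satisfies

$$f_a(q')\ge f_a(q)\qquad\text{and}\qquad f_b(q')\le f_b(q). \tag{1}$$

**Lemma 2.** *Fix an incentive-compatible learner and a point $x_0$.*

1. *If some agents at $x_0$ change their reports from $b$ to $a$, then $\mathbb E\,\hat h_a(x_0)$ does not decrease and $\mathbb E\,\hat h_b(x_0)$ does not increase.*
2. *Let the data be independent, with label distribution $q$ at $x_0$. Hold $n$, $\mu$, and the other label distributions fixed. Then $F(q)=\mathbb E\,\hat h(x_0)$, averaged also over the data, is monotone.*

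*Proof.* Change the reports one at a time. At each step, the two inequalities are the incentive constraints of an agent with true label $a$ and of an agent with true label $b$. For the second claim, a sample from $q'$ is obtained from a sample from $q$ by independently changing each label $b$ at $x_0$ to $a$ with probability $t/q_b$. □

### 3.1 A Three-Label Example

Let $\mathcal X$ be a single point. The twelve hypotheses are $\frac13\mathbf 1+\frac1{24}V$, where $V$ ranges over the cyclic shifts of

$$V^1=(-5,5,0),\quad V^2=(-4,8,-4),\quad V^3=(0,7,-7),\quad V^4=(2,4,-6).$$

**Proposition 2.** *For every $n$ and every deterministic incentive-compatible learner for this class, there is a true hypothesis under which the output is wrong with probability at least $1/12$.*

*Proof.* We identify each distribution with its vector $V$. Put $Q=(0,4,-4)$, and consider the transfers

$$V^1=0+5(e_2-e_1),\qquad Q=0+4(e_2-e_3),$$

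$$V^2=Q+4(e_2-e_1),\qquad V^3=Q+3(e_2-e_3),\qquad V^4=Q+2(e_1-e_3).$$

Together with their cyclic shifts, they form a tree with root $0$ whose leaves are the twelve hypotheses. Draw a sample at the root and relabel it along each edge as in Lemma 2. Each node receives a sample from its own distribution. For every realization, the outputs $f$ of the learner satisfy (1) along every edge.

Suppose that the output is correct at all twelve leaves. The edges from $0$ to the shifts of $V^1$ give $\|f(0)\|\le5$, so $f(0)$ is a shift of $V^1$. By symmetry, assume that $f(0)=V^1$. Then $f_2(Q)\ge5$, so $f(Q)$ is $V^1$, $V^2$, or $V^3$. The three edges from $Q$ to leaves give

$$f_1(Q)\ge-4,\qquad f_2(Q)\le7,\qquad f_3(Q)\ge-6.$$

These exclude $V^1$, $V^2$, and $V^3$, respectively. Hence the learner errs at some leaf in every realization, and the twelve error probabilities sum to at least 1. □

### 3.2 A Four-Label Example

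Define the following seven vectors, padded with zeros if $k>4$:

$$\begin{aligned}
A&=(3,3,1,-7), & A'&=(10,-4,1,-7),\\
B&=(2,0,3,-5), & B'&=(2,-4,3,-1),\\
C&=(0,1,0,-1), & C'&=(0,6,-5,-1),
\end{aligned}\qquad Z=(10,-4,-5,-1).$$

**Lemma 3.** *Let $f$ be monotone on these seven vectors. Suppose that every value of $f$ is within $\zeta$ of the triangle $ABC$, and that $\|f(V)-V\|\le\zeta$ for $V=A,B,C$. Then $\zeta\ge1/18$.*

*Proof.* Checking the vertices shows that every $v$ in the triangle satisfies

$$2v_1+v_3\le7,\qquad v_1+2v_2\ge2,\qquad v_2-2v_3\le1,\qquad v_1-v_2-v_3=-1.$$

Every value of $f$ satisfies these relations up to $3\zeta$. We follow three paths to $Z$.

1. Since $A'=A+7(e_1-e_2)$, we have $f_1(A')\ge3-\zeta$, and so $f_3(A')\le1+5\zeta$. Since $Z=A'+6(e_4-e_3)$, we get $f_3(Z)\le1+5\zeta$.
2. Since $B'=B+4(e_4-e_2)$, we have $f_2(B')\le\zeta$, and so $f_1(B')\ge2-5\zeta$. Since $Z=B'+8(e_1-e_3)$, we get $f_1(Z)\ge2-5\zeta$.
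3. Since $C'=C+5(e_2-e_3)$, we have $f_3(C')\le\zeta$, and so $f_2(C')\le1+5\zeta$. Since $Z=C'+10(e_1-e_2)$, we get $f_2(Z)\le1+5\zeta$.

Therefore $-15\zeta\le f_1(Z)-f_2(Z)-f_3(Z)\le-1+3\zeta$. □

For $0<\kappa\le1/(8k)$, put $q^V=\frac1k\mathbf 1+\kappa V$. All seven of these are distributions with entries at least $1/(8k)$.

**Proposition 3.** *Let $k\ge4$ and $\kappa=1/(8k)$, and let $\mathcal X$ be a single point. Let $\mathcal H$ be $\{q^A,q^B,q^C\}$ or its convex hull. For every $n$, every incentive-compatible learner has expected error at least $1/(144k)$ under one of $q^A,q^B,q^C$.*

*Proof.* With $F$ as in Lemma 2, the map $f(V)=(F(q^V)-\frac1k\mathbf 1)/\kappa$ is monotone and takes values in the triangle. By Lemma 3, some $V\in\{A,B,C\}$ has $\|F(q^V)-q^V\|\ge\kappa/18$. By Jensen's inequality, the expected error is at least as large. □

The classes in both examples are learnable by choosing the hypothesis nearest to the empirical label frequencies.

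### 3.3 Logistic Regression

Let $\mathcal H$ now consist of all softmax classifiers with affine scores. Proposition 3 already applies if the weights are restricted to a suitable set of three. Without restrictions, logistic regression can predict any positive distribution at a given point. We show that the remaining data can confine that prediction to the triangle.

**Definition 3.** A learner, defined for all $n$, is *robustly consistent* if for every $\varepsilon>0$ there is an $\eta>0$ with the following property. For every finitely supported $\mu$ and all label distributions $p(x)$,

$$\inf_{h\in\mathcal H}\mathbb E_{x\sim\mu}\mathrm{KL}\big(p(x)\,\|\,h(x)\big)\le\eta\quad\Longrightarrow\quad\limsup_{n\to\infty}\mathbb E\,d_\mu(\hat h,p)\le\varepsilon.$$

We call the infimum the *misspecification*. By Pinsker's inequality, a learner that maximizes the average log-likelihood up to $o(1)$ is robustly consistent. So is any learner whose limiting expected KL error is at most a fixed multiple of the misspecification.

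**Theorem 2.** *For logistic regression with $k\ge4$ labels, at least $3(k-1)$ features, and unrestricted weights, no learner, deterministic or randomized, is both incentive-compatible and robustly consistent.*

*Proof.* Let $E=\{z\in\mathbb R^k:\sum_a z_a=0\}$. Set any extra features to zero, and write a point as $x=(x^1,x^2,x^3)\in E^3$. Every hypothesis has the form

$$h(x)=\operatorname{softmax}\Big(b+\sum_{j=1}^3W_jx^j\Big),$$

with $b\in E$ and linear maps $W_j:E\to E$.

Let $z^1,z^2,z^3\in E$ have softmax values $q^A,q^B,q^C$, and put $x_0=(z^1,z^2,z^3)$. Uniformly over $s\in\Delta_3$,

$$\operatorname{softmax}\Big(\sum_js_jz^j\Big)=s_1q^A+s_2q^B+s_3q^C+O(\kappa^2). \tag{2}$$

Fix $\kappa$ so small that the error term is at most $\kappa/60$. Let $T$ be the triangle with vertices $q^A,q^B,q^C$.

Put $u_a=\frac1k\mathbf 1-e_a$. For a large number $r$, define $J=2+3k(k-1)$ *anchor* points with the following label distributions:

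- the origin, with uniform labels;
- the point $(u_1,u_1,u_1)$, with labels distributed as $\operatorname{softmax}(u_1)$;
- for each $j$ and each pair $a\ne c$, the point with $x^j=r^3u_a-r^2u_c$ and the other blocks zero, always labeled $c$.

*The anchors confine the prediction at $x_0$.* We claim that there are $\varepsilon_0>0$ and $r_0$ such that, for $r\ge r_0$, every hypothesis within $\varepsilon_0$ of the label distribution at every anchor has $h(x_0)$ within $\kappa/30$ of $T$.

Otherwise there is a sequence of counterexamples with $\varepsilon_0\to0$ and $r\to\infty$. The first two anchors give $b\to0$ and $\sum_jW_ju_1\to u_1$. Let $R=\max(1,\|W\|)$, for any fixed norm on $W=(W_1,W_2,W_3)$. Pass to a subsequence on which $R$ converges in $[1,\infty]$ and $W/R\to W^\ast$.

At the anchor indexed by $(j,a,c)$, label $c$ eventually has the largest score. Dividing the scores by $r^3R$ and taking limits shows that every coordinate $c\neq a$ of $W_j^\ast u_a$ is maximal. Thus $W_j^\ast u_a$ is a nonnegative multiple of $u_a$. The only linear relation among the $u_a$ is $\sum_au_a=0$, so the multiples agree, and $W_j^\ast=s_jI$ with $s_j\ge0$.

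If $R\to\infty$, then $\sum_js_j=0$, contradicting $\|W^\ast\|=1$. Hence the $W_j$ themselves converge to nonnegative multiples of $I$ that sum to $I$. By (2), the limit of $h(x_0)$ is within $\kappa/60$ of $T$. This proves the claim.

*Seven datasets.* Give $x_0$ mass $\omega\le1/2$, and divide the rest equally among the anchors. Let the label distribution at $x_0$ be one of the seven $q^V$.

Consider the hypothesis with $b=0$ and $W_j=(\mathbf 1_{\{j=l\}}+1/r)I$. As $r\to\infty$, its KL error at every anchor tends to zero, and its value at $x_0$ tends to $q^A$, $q^B$, or $q^C$, for $l=1,2,3$ respectively. The misspecification therefore tends to zero for $V=A,B,C$. For all seven $V$, its upper limit is at most $\omega\log(8k)$.

Suppose that the learner is robustly consistent. Let $\eta$ correspond to $\varepsilon=\varepsilon_0\kappa/(240J)$, and choose $\omega>0$ with $\omega\log(8k)<\eta$. Let $\eta'$ correspond to $\varepsilon'=\omega\kappa/40$. Choose $r\geq r_0$ so that the misspecification is at most $\eta$ for all seven $V$ and at most $\eta'$ for $V=A,B,C$. Finally, choose $n$ so that the expected errors are at most $2\varepsilon$ and $2\varepsilon'$, respectively.

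Each anchor has mass at least $1/(2J)$. By Markov's inequality, the output misses some anchor by more than $\varepsilon_0$ with probability at most $\kappa/60$. By the claim, all seven vectors $F(q^V)=\mathbb E\,\hat h(x_0)$ lie within $\kappa/20$ of $T$. For $V=A,B,C$, we also have $\|F(q^V)-q^V\|\le2\varepsilon'/\omega=\kappa/20$. If the learner were incentive-compatible, Lemmas 2 and 3 would give $1/20\ge1/18$. □

## 4 General Classes with Three Labels

From now on, $k=3$. For a finite set $S$, let $\Delta(S)\subset\mathbb R^S$ be the set of lotteries on $S$, with the $\ell_1$ norm. We identify each element of $S$ with its point mass and extend maps on $S$ linearly to lotteries.

### 4.1 A Monotone Projection

Karlovitz (1972) showed that closed convex sets in a normed plane admit nonexpansive retractions. We need a retraction that is also monotone.

**Lemma 4.** *For every nonempty compact convex $C\subseteq\Delta_3$, there is a monotone 1-Lipschitz map $R:\Delta_3\to C$ that fixes every point of $C$.*

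*Proof.* First let $C$ be any strictly convex body in the plane $\{q:\sum_aq_a=1\}$. Let $R(q)$ be the unique $\ell_1$-nearest point of $C$.

Take $p=R(q)$ and $p'=R(q')$ with $v=p'-p\ne0$, and let $c$ maximize $|v_c|$. Since the coordinates of $v$ sum to zero, the other two have sign weakly opposite to $v_c$, and their absolute values sum to $|v_c|$.

Suppose that $v_c>0$. If $q_c>p_c$, a small step from $p$ toward $p'$ reduces $|p_c-q_c|$ by at least as much as it increases the other two terms of the distance. This contradicts uniqueness, so $q_c\le p_c$. Similarly, $q'_c\ge p'_c$. The case $v_c<0$ is symmetric, and in both cases

$$(q'_c-q_c)/v_c\ge1.$$

This proves the Lipschitz bound. If $q'$ arises from $q$ by a transfer from $b$ to $a$, it also shows that either $c=a$ and $v_a>0$, or $c=b$ and $v_b<0$. In both cases $v_a\ge0\ge v_b$.

For general $C$, approximate it from outside by strictly convex bodies and take a subsequential limit of the maps by the Arzelà–Ascoli theorem. □

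### 4.2 One Data Point

In the next lemma, $P(h)$ is the prediction of $h$ at a point shared by a group of agents, and $q$ is their vector of reported frequencies. The group selects a shortlist $S_g$ with probability $\pi_g(q)$. Other agents choose from that shortlist, and their choice is slightly altered by a map $K_g$. With the remaining probability, a hypothesis is drawn directly according to $\sigma(q)$. It is essential that the constants do not depend on $S$.

**Lemma 5.** *For every $\gamma\in(0,1/2]$ there are $\eta>0$ and $L<\infty$ with the following property. For every finite nonempty $S$ and every $P:S\to\Delta_3$, there are finitely many nonempty sets $S_g\subseteq S$, maps $K_g:S_g\to\Delta(S)$, and functions $\pi_g:\Delta_3\to[0,1]$ and $\sigma:\Delta_3\to\mathbb R_{\ge0}^S$ with $\sum_g\pi_g+\|\sigma\|_1=1$, such that:*

*(a) $K_g(h)$ gives probability at least $1-\gamma$ to $h$;*

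*(b) $\|P(h)-P(h')\|\le\gamma$ for all $h,h'\in S_g$;*

*(c) if $h\in S$ and $\|q-P(h)\|\le\eta$, then $\sum_{g:\,h\in S_g}\pi_g(q)\ge1-\gamma$;*

*(d) $q\mapsto(\pi(q),\sigma(q))$ is $L$-Lipschitz into $\ell_1$;*

*(e) for all fixed $\lambda_g\in\Delta(S_g)$, the map $p(q)=P\big(\sum_g\pi_g(q)K_g(\lambda_g)+\sigma(q)\big)$ is monotone.*

*Proof.* Define constants, depending only on $\gamma$, by

$$G=\Big\lceil\frac8{\gamma^2}\Big\rceil,\quad\delta_0=\frac\gamma G,\quad w_0=\frac{\gamma\delta_0}8,\quad\alpha=\frac{\gamma w_0}4,\quad\beta=\frac{\alpha\delta_0}4,\quad\eta=\Big\lceil\frac{24}{\beta\gamma^2}\Big\rceil^{-1}.$$

Let $C$ be the convex hull of $P(S)$. If its diameter is at most $\gamma$, use the single shortlist $S$ with weight 1 and $K(h)=h$.

Otherwise, relabel so that coordinate 3 has the largest range on $C$, say $[t_0,t_1]$, where $t_1-t_0>\gamma$. Take points $p^0,p^1\in C$ with third coordinates $t_0,t_1$. Neither of the other coordinates increases from $p^0$ to $p^1$, because the remaining one would then have a larger range. After possibly exchanging labels 1 and 2,

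$$s=\frac{p^0_2-p^1_2}{t_1-t_0}\in[0,1/2].$$

Let $b^+(t)$ and $b^-(t)$ be the largest and smallest values of $p_2$ over $p\in C$ with $p_3=t$. They are concave and convex, respectively. Put $W=\max_t(b^+(t)-b^-(t))$. The segment $p^0p^1$ lies in $C$, so

$$|p_2-p_2^0+s(p_3-t_0)|\le W\qquad\text{for all }p\in C. \tag{3}$$

In each case below, $S_g$ is defined by a condition on $P(h)$ that at least one lottery satisfies. If $S_g$ is empty, we apply the formula for $K_g$ to one fixed such lottery and absorb that term into $\sigma$. This does not affect any of the estimates.

**Case 1: $W>\beta$.** In the coordinates $(p_2,p_3)$, the set $C$ has area at least $\beta\gamma/2$ and perimeter at most 4. The inradius of a planar convex set is at least its area divided by its perimeter. Hence $C$ contains a $\|\cdot\|$-ball of its plane with radius $\beta\gamma/12$. Let $c$ be its center.

Take the standard triangulation of $\Delta_3$ with mesh $\eta$. Let $\chi_g$ be the piecewise linear function equal to 1 at vertex $g$ and 0 at the other vertices. For vertices $g$ within $\eta$ of $C$, put

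$$S_g=\{h:\|P(h)-g\|\le2\eta\},\qquad K_g(h)=(1-\gamma)h+\gamma\nu,$$

where $\nu$ is a lottery with $P(\nu)=c+\frac{1-\gamma}\gamma(g-P(h))$. Such a lottery exists because $2\eta/\gamma\le\beta\gamma/12$. Then $P(K_g(h))=(1-\gamma)g+\gamma c$, whichever $h\in S_g$ is chosen.

Set $\pi_g(q)=\chi_g(R(q))$ and $\sigma=0$, with $R$ from Lemma 4. Then $p(q)=(1-\gamma)R(q)+\gamma c$, which gives (e). If $\|q-P(h)\|\le\eta$, then $\|R(q)-P(h)\|\le\eta$, so $h$ belongs to every shortlist with positive weight. This gives (c). Properties (a), (b), and (d) are immediate.

**Setup for $W\le\beta$.** Now $C$ may be too thin to correct both coordinates, so we correct only the third. Divide $[t_0,t_1]$ into $G$ intervals of equal length $\delta\in[\delta_0,1/G]$. Let $g$ range over the grid points, with piecewise linear functions $\chi_g$ as before. Let $\bar t$ be the midpoint of $[t_0,t_1]$, and put $\tilde g=(1-\gamma)g+\gamma\bar t$. This point is at distance at least $\gamma G\delta/2\ge4\delta/\gamma$ from both endpoints.

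Choose lotteries $\lambda_g^\pm$ with $P_3(\lambda_g^\pm)=\tilde g$ and $P_2(\lambda_g^\pm)=b^\pm(\tilde g)$. Put

$$S_g=\{h:|P_3(h)-g|\le2\delta\},\qquad K_g(h)=(1-\gamma)h+\frac\gamma2\nu+\frac\gamma4(\lambda_g^++\lambda_g^-),$$

where $\nu$ is a lottery with

$$P_3(\nu)=2\bar t-\tilde g+\frac{2(1-\gamma)}\gamma\big(g-P_3(h)\big).$$

This value lies in $[t_0,t_1]$, and it makes $P_3(K_g(h))=\tilde g$. Property (a) is clear. Property (b) follows from (3), since $4\delta+2W\le\gamma$.

Take any two points of $C$ whose third coordinates are consecutive values of $\tilde g$. By (3), in passing from the lower to the higher, the first and second coordinates increase by at most

$$2W-(1-s)(1-\gamma)\delta\qquad\text{and}\qquad2W-s(1-\gamma)\delta, \tag{4}$$

respectively. Since $2W\le\alpha(1-\gamma)\delta$, the first quantity is never positive. The second is not positive if $s\ge\alpha$.

Let $\operatorname{clip}(t)$ denote the point of $[t_0,t_1]$ nearest to $t$.

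**Case 2: $W\le\beta$ and $s\ge\alpha$.** Put $\phi=\operatorname{clip}(q_3)$, $\pi_g=\chi_g(\phi)$, and $\sigma=0$. Transfers between labels 1 and 2 have no effect. A transfer to label 3 weakly raises $p_3$ and, by (4), weakly lowers $p_1$ and $p_2$. This gives (e). Property (c) holds because $\eta\le\delta$, and (d) holds because $\delta\ge\delta_0$.

**Case 3: $W\le\beta$ and $s<\alpha$.** Here the probability of label 2 is nearly constant: by (3), $|p_2-p_2^0|\le2\alpha$ on $C$. Agents with label 2 may nevertheless rank the hypotheses in any order. We let an excess of their reports move the outcome toward the lotteries $\lambda^+_g$, and a shortage move it toward the lotteries $\lambda^-_g$.

Put $B^\pm(t)=\sum_g\chi_g(t)b^\pm(\tilde g)$. Let $t^+$ maximize the concave function $B^+$, and let $t^-$ minimize the convex function $B^-$. Define

$$l=q_3,\qquad u=1-p_2^0-q_1,\qquad w=u-l=q_2-p_2^0,\qquad\tau=\min(1,|w|/w_0).$$

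Using the sign $+$ when $w\ge0$ and the sign $-$ when $w\le0$, set

$$\phi=\operatorname{clip}\big(\operatorname{median}(l,u,t^\pm)\big),\qquad\pi_g=(1-\tau)\chi_g(\phi),\qquad\sigma=\tau\sum_g\chi_g(\phi)\lambda_g^\pm.$$

The two definitions agree at $w=0$. The function $\phi$ is 1-Lipschitz and nondecreasing in each of $l$ and $u$. Property (d) follows.

If $\|q-P(h)\|\le\eta\le\alpha$, then $|w|\le3\alpha$. Hence $\tau\le\gamma$ and $|\phi-P_3(h)|\le4\alpha\le\delta$, which gives (c).

It remains to prove (e). We always have $p_3=(1-\gamma)\phi+\gamma\bar t$. A transfer from 1 to 3 fixes $w$ and weakly raises $\phi$. It therefore weakly raises $p_3$ and, by (4), weakly lowers $p_1$.

We next show that every transfer to label 2 weakly raises $p_2$. In the region $w\ge0$,

$$p_2=B^+(\phi)-(1-\tau)D(\phi),\qquad D=\sum_g\chi_gD_g,\qquad D_g=b^+(\tilde g)-P_2(K_g(\lambda_g)).$$

Let $W_g=b^+(\tilde g)-b^-(\tilde g)$. The lottery $K_g(\lambda_g)$ contains $\lambda_g^-$ with weight $\gamma/4$, and its normalized remainder also has third coordinate $\tilde g$. Thus

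$$\gamma W_g/4\le D_g\le W_g.$$

For neighboring grid points $g,g'$, the point $2\tilde g-\tilde g'$ lies in $[t_0,t_1]$. Since $b^+-b^-$ is concave and nonnegative, $W_g\ge W_{g'}/2$. Between these two grid points we therefore have

$$|D'|\le\frac{\max(W_g,W_{g'})}\delta\le\frac{8D}{\gamma\delta}\le\frac D{w_0}. \tag{5}$$

During a transfer to label 2, $w$ grows at unit speed and the interval $[l,u]$ expands. So $\phi$ moves toward $t^+$ at speed at most 1, and $B^+(\phi)$ does not decrease. While $\tau<1$, the derivative of $(1-\tau)D(\phi)$ is at most $-D/w_0+|D'|$, which is nonpositive by (5). Once $\tau=1$, that term is zero. Thus $p_2$ does not decrease.

In the region $w\le0$, write $p_2=B^-(\phi)+(1-\tau)D(\phi)$, now with $D_g=P_2(K_g(\lambda_g))-b^-(\tilde g)$. The bound (5) holds for the same reason. Running the transfer backward increases $|w|$ and expands $[u,l]$, and the same calculation shows that neither term increases. So $p_2$ does not decrease in the forward direction here either.

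Finally, a transfer from 3 to 2 lowers $l$ and fixes $u$, so it weakly lowers $p_3$. A transfer from 1 to 2 raises $u$ and fixes $l$, so it weakly raises $p_3$ as well as $p_2$, and hence weakly lowers $p_1$. The remaining transfers are reversals of these three. This proves (e). □

### 4.3 Several Data Points

We now let several groups shorten the list in turn.

**Lemma 6.** *For every integer $m\ge0$ and every $\varepsilon\in(0,1)$, there are $\eta\in(0,1]$ and $L\ge1$ with the following property. For every finite nonempty $S$ and all maps $P^1,\dots,P^m:S\to\Delta_3$, there is a map $F:\Delta_3^m\to\Delta(S)$ such that:*

1. *$F$ is $L$-Lipschitz in each argument;*
2. *$q^j\mapsto P^j(F(q))$ is monotone when the other arguments are fixed;*
3. *if $h\in S$ and $\|q^j-P^j(h)\|\le\eta$ for all $j$, then with probability at least $1-\varepsilon$, a draw $h'$ from $F(q)$ satisfies $\|P^j(h')-P^j(h)\|\le\varepsilon$ for all $j$.*

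*Proof.* We use induction on $m$, the case $m=0$ being trivial. Let $\eta',L'$ be the constants for $m-1$ and $\varepsilon/2$. Apply Lemma 5 to $P^1$ with $\gamma=\min(\eta'/2,\varepsilon/4)$, obtaining constants $\eta'',L''$.

For each $g$, apply the induction hypothesis to $S_g$ and the corrected maps $P^j\circ K_g$, for $j=2,\dots,m$. Call the result $F_g$, and define

$$F(q)=\sum_g\pi_g(q^1)\,K_g\big(F_g(q^2,\dots,q^m)\big)+\sigma(q^1).$$

The first property holds with $L=\max(L',L'')$. The second holds for $j=1$ by Lemma 5(e). For $j\ge2$ it holds because $P^j\circ F$ is a constant plus a nonnegative combination of the monotone maps $P^j\circ K_g\circ F_g$.

For the third property, take $\eta=\min(\eta'',\eta'/2)$. By Lemma 5(a), $P^j\circ K_g$ is within $\gamma$ of $P^j$ on $S_g$. So the induction hypothesis applies to $h$ whenever $h\in S_g$. Except with probability $\gamma+\varepsilon/2+\gamma\le\varepsilon$, three things happen:

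- a shortlist containing $h$ is selected;
- the draw $h'$ from $F_g$ is within $\varepsilon/2$ of $h$ under every corrected map;
- $K_g$ leaves $h'$ unchanged.

Then $\|P^1(h')-P^1(h)\|\le\gamma$, and $\|P^j(h')-P^j(h)\|\le\varepsilon/2+2\gamma\le\varepsilon$ for $j\ge2$. □

### 4.4 Arbitrary Data Points

In general no two agents share a point. We pool agents with similar preferences, and we absorb the resulting errors by mixing in a small lottery that rewards truthful reports. Mixing of this kind is used by Nissim, Smorodinsky, and Tennenholtz (2012), and the rewarding lottery is a version of the spherical scoring rule (see also Feige and Tennenholtz, 2010).

**Theorem 3.** *If $k=3$ and $N(r)<\infty$ for all $r>0$, then $\mathcal H$ is truthfully learnable. If $\mathcal H$ is also convex, the learners can be deterministic.*

*Proof.* Fix $\varepsilon\in(0,1)$, and choose constants in the following order. Take $m\geq1$ with $2N(\varepsilon^2)^2e^{-2m\varepsilon^2}\le\varepsilon$. Take $\eta,L$ for which Lemma 6 holds with accuracy $\varepsilon$ and any number of maps up to $m$. Then put

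$$\xi=\frac{\varepsilon\eta}{4m},\qquad M=N(\xi),\qquad\theta=\frac\varepsilon{4mML},\qquad\rho=\frac12\min(\theta^3,\eta).$$

Fix the points $x_1,\dots,x_n$. For $d_n$, choose a fine $\xi$-net $S_0$ of size at most $M$ and a coarse $\varepsilon^2$-net of size at most $N(\varepsilon^2)$. For $h\in S_0$, let $\bar h$ be a nearest member of the coarse net.

*Cells.* Take the vector $(h_a(x_i))_{h\in S_0}$, subtract its mean, and scale it to Euclidean length 1. Call the result $U_{ia}$, and set $U_{ia}=0$ if the vector is constant. Agent $i$ with label $a$ ranks lotteries $\lambda$ by $\langle U_{ia},\lambda\rangle$. We write $|\cdot|$ for Euclidean length.

Partition the agents into cells so that, within a cell, each $U_{ia}$ and each $h(x_i)$ with $h\in S_0$ varies by at most $\rho$. These data lie in a bounded set of dimension at most $6M$. The number of cells can therefore be bounded by a constant $J$ that depends only on $M$ and $\rho$. Choose a representative agent $o$ in each cell.

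Call a cell *merged* if two of the vectors $U_{oa}$ are nonzero and within $\theta$ of each other. Fix such a pair, and name its labels 1 and 2 when discussing that cell. The centered vectors sum to zero before scaling, so $-U_{o3}$ is a normalized positive combination of $U_{o1}$ and $U_{o2}$. In particular, it is within $\theta$ of both.

For a merged cell, let $\Sigma$ replace coordinates 1 and 2 of a vector by their average. For any other cell, let $\Sigma$ be the identity.

Merging loses little information. For $h,h'\in S_0$, we have

$$\|h(x_o)-h'(x_o)\|\le\max\big(\|\Sigma h(x_o)-\Sigma h'(x_o)\|,\ \varepsilon\big). \tag{6}$$

To see this in a merged cell, consider the differences in coordinates 1 and 2. If they have weakly the same sign, each is at most the difference in coordinate 3 in absolute value. If they have opposite signs, then $\langle U_{o1},h-h'\rangle$ and $\langle U_{o2},h-h'\rangle$ have opposite signs and differ by at most $\sqrt2\,\theta$. The scaling factors are at most $\sqrt M$, so both differences are at most $\sqrt{2M}\,\theta\le\varepsilon$ in absolute value.

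*The learner.* Draw $m$ agents independently and uniformly, without looking at the reports. Let $d_I$ be the average distance over their points, and put

$$S=\{h\in S_0:d_I(h,\bar h)\le\varepsilon\}.$$

If $S$ is empty, output a fixed hypothesis.

Otherwise, let $Q_1,\dots,Q_{m'}$ be the distinct cells of the drawn agents. For cell $Q_j$, with representative $o$, let $P^j(h)=\Sigma h(x_o)$. Let $q^j$ be $\Sigma$ applied to the reported label frequencies of the whole cell. Take $F$ from Lemma 6 for $S$ and these maps. Draw the output from

$$(1-\varepsilon)F(q)+\frac\varepsilon{m'}\sum_{j=1}^{m'}\frac1{|Q_j|}\sum_{i\in Q_j}\frac{\mathbf 1+U_{iy_i}}{|S_0|}, \tag{7}$$

where $y_i$ is the report of agent $i$. This is a lottery on $S_0$, because the entries of each $U_{ia}$ sum to zero and are at least $-1$.

*Incentives.* Condition on the drawn agents. An agent outside the selected cells has no influence. Consider an agent $i\in Q_j$ with true label $a$ and false report $b$. We may assume that $U_{ia}\ne0$, since otherwise she is indifferent. As $\rho<1$, also $U_{oa}\neq0$.

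Put $V=-U_{o3}$ if the cell is merged and $a\in\{1,2\}$, and put $V=U_{oa}$ otherwise. Then $V$ ranks lotteries in the same way as $P_a^j$.

Let $v$ be the change in $F(q)$ when she switches from $b$ to $a$. Lemma 6 gives $|v|\le L/|Q_j|$ and $\langle V,v\rangle\ge0$. In a merged cell, the latter holds because a switch to or from label 3 amounts to two transfers to or from label 3, while a switch between labels 1 and 2 gives $v=0$.

We also have $\langle U_{ia},U_{ia}-U_{ib}\rangle\ge\frac12|U_{ia}-U_{ib}|^2$. So if $v=0$, the second term of (7) makes the truthful report weakly better. In general, since $\varepsilon/(2mM)=2L\theta$, her gain from telling the truth, measured by $U_{ia}$, is at least

$$\frac L{|Q_j|}\Big(2\theta\,|U_{ia}-U_{ib}|^2-|U_{ia}-V|\Big). \tag{8}$$

There are two remaining cases.

1. The cell is not merged. Then $|U_{ia}-U_{ib}|\ge\theta-2\rho\ge\theta/2$ and $|U_{ia}-V|\le\rho\le\theta^3/2$.
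2. The cell is merged and one of $a,b$ is 3. Then $|U_{ia}-U_{ib}|\ge2-\theta-2\rho\ge1$ and $|U_{ia}-V|\le\theta+\rho\le2\theta$.

In both cases (8) is nonnegative. The learner is therefore incentive-compatible on every dataset.

*Accuracy.* Let $n\ge J/\xi^2$, and let the labels be generated by $h^\star$. Choose $h^\circ\in S_0$ with $d_n(h^\circ,h^\star)\le\xi$. Each of the following events fails with probability at most $\varepsilon$.

1. The distances $d_I$ and $d_n$ differ by at most $\varepsilon$ on all pairs in the coarse net. This follows from Hoeffding's inequality and the choice of $m$.
2. The hypothesis $h^\circ$ belongs to $S$. This follows from Markov's inequality, since $\mathbb E\,d_I(h^\circ,\overline{h^\circ})\le\varepsilon^2$.
3. For every selected cell, $\|q^j-P^j(h^\circ)\|\le\eta$.

To check the third event, let $\hat q_Q$ be the label frequencies in a cell $Q$. Then

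$$\|\hat q_Q-h^\circ(x_o)\|\le\rho+\frac1{|Q|}\sum_{i\in Q}\|h^\star(x_i)-h^\circ(x_i)\|+\|\hat q_Q-\mathbb E\hat q_Q\|.$$

The last term has expectation at most $|Q|^{-1/2}$. For the cell of a uniformly drawn agent, the last two terms therefore have total expectation at most $\xi+\sqrt{J/n}\le2\xi$. Now use $\rho\le\eta/2$, Markov's inequality, and a union bound over the $m$ draws. Since $\Sigma$ does not increase the norm, the failure probability is at most $4m\xi/\eta=\varepsilon$.

Suppose that all three events hold. By Lemma 6, (6), and (7), with probability at least $1-2\varepsilon$ the output $\hat h$ lies in $S$ and satisfies $d_I(\hat h,h^\circ)\le\varepsilon+2\rho\le2\varepsilon$. The coarse approximations of $\hat h$ and $h^\circ$ are then within $4\varepsilon$ in $d_I$, and so within $5\varepsilon$ in $d_n$. Hence

$$d_n(\hat h,h^\star)\le5\varepsilon+2\varepsilon^2+\xi\le8\varepsilon.$$

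Distances are at most 1, so $\mathbb E\,d_n(\hat h,h^\star)\le13\varepsilon$. None of the constants depends on the points or on $h^\star$. By Lemma 1, $\mathcal H$ is truthfully learnable.

If $\mathcal H$ is convex, output the mean of $\hat h$ over the learner's randomness. This leaves every agent's payoff unchanged and, by Jensen's inequality, does not increase the error. □

Together with Lemma 1 and Propositions 1–3, this proves Theorem 1.

**Corollary 1.** *Three-class logistic regression in any fixed dimension, with any set of admissible weights, is truthfully learnable by randomized learners. So is any class of three-label softmax classifiers whose score differences have finite pseudo-dimension.*

*Proof.* Composing with the sigmoid does not increase pseudo-dimension. A class of $[0,1]$-valued functions with finite pseudo-dimension has finite $L^1$ covering numbers, uniformly over distributions (Haussler, 1992). The softmax vector is a uniformly continuous function of the sigmoids of the score differences. Thus $N(r)<\infty$ for all $r>0$, and Theorem 3 applies. □
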